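# Observed Swap Regret of Order √(nT) on Every Fixed Reward Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the expectation of observed regret, that is, the regret of the actions actually drawn, in online prediction with $n$ actions and $T$ rounds. For swap regret, regret matching gives a bound of order $\sqrt{nT\log n}$. This order is known to be optimal when the rewards may react to the agent's actions. We show that the logarithm can be removed when they may not: a randomized polynomial-time algorithm has observed swap regret $O(\sqrt{nT})$ in expectation on every fixed reward sequence. The bound is optimal up to a constant factor for all $T\ge n\log_2^2 n$.

## 1 Introduction

Marks, Greenwald and Gondek (2004), building on Cesa-Bianchi and Lugosi (2003), bound the expectation of observed $\Phi$-regret by $\sqrt{2T\ln|\Phi|}$ for a finite set $\Phi$ of transformations. The strongest variety in their framework is swap regret, for which the bound is $\sqrt{2nT\ln n}$. We improve it to

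$$\mathbb E\big[R^T_{swap}\big]\le C\sqrt{nT}\qquad\text{for every fixed sequence of rewards,} \tag{1}$$

where $C$ is an absolute constant.

Blum and Mansour (2007) attain the order $\sqrt{nT\log n}$ efficiently, and to our knowledge it remains the best published upper bound for long horizons (see, e.g., Anagnostides et al., 2026). Ito (2020) proves a matching lower bound on observed swap regret for horizons between roughly $n\log n$ and $n^{3/2}$, using an adversary that reacts to the agent's actions. Thus (1) separates fixed reward sequences from reactive ones. Dagan et al. (2024) and Peng and Rubinstein (2024) improve the swap regret of mixed strategies at short horizons. They also give lower bounds for fixed sequences, the stronger of which is $\sqrt{nT}/\mathrm{polylog}(n)$ at long horizons.

Like Foster and Vohra (1997), we choose actions from forecasts of the rewards, but we do not always play a best response. The logarithm arises when many actions are nearly tied for best. In that case a sparse random set of actions, drawn once, is likely to contain one of them, and an agent that uses few distinct actions is exposed to few swaps.

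In Section 2 we fix the model. In Section 3 we turn this observation into a rule that maps forecasts to actions. In Section 4 we bound the regret of the rule, up to a term linear in the forecast errors. In Section 5 we choose forecasts that control this term and obtain (1). In Section 6 we show that the order is optimal.

## 2 Regret and Forecasts

### 2.1 The Model

Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of actions. Let $Q$ be the set of distributions on $N$, and let $e_i$ be the point mass at $i$. Reward vectors $r^1,\dots,r^T\in[0,1]^n$ are fixed in advance. In round $t$ the agent chooses an action $a^t\in N$ and then sees $r^t$.

For a set $\Phi$ of row-stochastic matrices, the observed $\Phi$-regret is $\sup_{\phi\in\Phi}\sum_t r^t\cdot(e_{a^t}\phi-e_{a^t})$. For every $\Phi$ this is at most the observed swap regret

$$R^T_{swap}=\sum_{j\in N}\ \max_{i\in N}\sum_{t:\,a^t=j}(r^t_i-r^t_j). \tag{2}$$

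The maximum is taken after the actions are drawn, so it lies inside the expectation in (1).

Our agent keeps private random variables from round to round. Equivalently, it draws $a^t$ from the conditional law of $a^t$ given the past actions and rewards. It is therefore an agent in the sense of Marks et al.

We write $u^+=\max\{u,0\}$. The letter $C$ denotes an absolute constant that may change from line to line.

### 2.2 Forecasts

A *forecast* is a vector $\mu^t\in[0,1]^n$ available before $a^t$ is chosen. Its error is $\xi^t=r^t-\mu^t$. Sort the actions by decreasing $\mu^t_i$, breaking ties by index. The *rank* $\mathrm{rk}_t(i)\in\{1,\dots,n\}$ is the position of $i$ in this order, and the *gap* of $i$ is $\Delta_t(i)=\max_{i'}\mu^t_{i'}-\mu^t_i$.

In Sections 3 and 4 we assume $T\ge n$, and both $\{\mu^t\}$ and $\{r^t\}$ are arbitrary fixed sequences. Expectations there are over the randomness of the rule that chooses actions, which we call the *router*.

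## 3 Routing

### 3.1 Scales, Seeds and Prices

For $s\ge0$ put

$$L_s=2^s,\qquad H_s=128\,L_s^{8/7},\qquad k_s=e^{H_s}.$$

Let $S$ be the largest $s\ge1$ with $k_s\le n$, or $0$ if there is none. We call $0,\dots,S$ the *scales*. We will use two numerical facts:

$$H_s^{4L_s}\le k_s^{1/4},\qquad\qquad \sum_{s\ge1}H_s^4\,k_s^{-1/4}\le\frac18 . \tag{3}$$

The first is equivalent to $\ln H_s\le 8L_s^{1/7}$, which holds because $\ln H_s=\ln128+8\ln L_s^{1/7}$ and $\ln u\le u-1$. By the first, the $s$th term of the sum is at most $k_s^{-1/8}\le \exp(-16\cdot2^s)$, which gives the second.

The router consists of $M=\lfloor\log_2(T/n)\rfloor$ independent *copies*. Copy $b\in\{1,\dots,M\}$ has parameter $\eta_b=\sqrt{2^bn/T}\le1$. Each copy draws *seed sets* once, at the start. It takes $D_0=N$, and for $1\le s\le S$ it puts each action in $D_s$ independently with probability $k_s^{-3/4}$.

A copy *covers* round $t$ if each of its sets $D_s$ contains an action of rank at most $k_s$. Round $t$ is handled by the first copy that covers it. If there is none, the router plays action 1.

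A given copy fails to cover a given round with probability at most $\sum_{s\ge1}\exp(-k_s^{1/4}/2)\le\frac12$. Hence, if $T_b$ is the number of rounds handled by copy $b$,

$$\mathbb E[T_b]\le2^{1-b}T,\qquad \mathbb E[\text{number of uncovered rounds}]\le2^{-M}T\le2n. \tag{4}$$

From here through Section 4.2 we consider one copy $b$ and write

$$\eta=\eta_b,\qquad W=\frac n\eta+\eta\,\mathbb E[T_b].$$

For a round $t$ handled by this copy, let $j^t_s$ be the member of $D_s$ with smallest rank. The *price* of scale $s$ is

$$\pi^t_s=\Delta_t(j^t_s)/L_s\in[0,1].$$

Note that $\pi^t_0=0$.

### 3.2 The Routing Algorithm

The copy has a *node* $(s,\ell,j)$ for each scale $s$, level $0\le\ell<L_s$ and action $j$. This node can play only action $j$. Each node has its own

- weights $y\in\mathbb R^n$ and clock $\tau$, initially zero;
- thresholds $\beta_1,\dots,\beta_n$, exponentially distributed with mean 1;
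- delay $U$, uniform on $[0,1]$.

All thresholds and delays are independent. Action $i$ is *open* at the node if $L_sy_i>\beta_i$. Write $y(B)=\sum_{i\in B}y_i$, and define step sizes

$$\rho_{s,\ell}=\eta\,k_s^{-1/2}H_s^{4\ell}.$$

By (3), $\rho_{s,\ell}\le\eta k_s^{-1/4}\le1$.

**Definition 1 (Routing)** *Round $t$ starts at $(s,0,j^t_s)$, where $s$ is the largest scale with $\pi^t_s\le\eta$. When it arrives at a node $(s,\ell,j)$, the node computes*

$$B_t=\{i:\mu^t_i>\mu^t_j+\pi^t_s\},\qquad c_t=\min_{s<s'\le S}\pi^t_{s'}\quad(c_t=\infty\text{ if }s=S),$$

*and proceeds as follows.*

1. **Screening.**
   - *If $y(B_t)<1$, increase $y_i$ by $\rho_{s,\ell}\,\pi^t_s\,(y_i+1/k_s)$ for each $i\in B_t$, and go to step 2. This is an* update.
   - *If $y(B_t)\ge1$ and $B_t$ contains an open action, send the round to $(s,\ell+1,i)$ for the least such action $i$.*
   - *If $y(B_t)\ge1$ and $B_t$ contains no open action, go to step 2. This is a* miss.
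2. **Offer.** *Add $h_t=\min\{2,\eta c_t\}$ to the clock $\tau$, and then set*
$$x_t=\min\Big\{1,\sqrt{(\tau-U)^+}\Big\}.$$
*Using a fresh coin,* accept *the round with probability $x_t$ and play $j$. Otherwise* decline *it and send it to $(s',0,j^t_{s'})$, where $s'$ is the least scale attaining the minimum in $c_t$.*

Playing a seed sacrifices its gap, but this becomes swap regret only if some fixed action is persistently better. Screening finds such actions and passes rounds on to them. It uses the multiplicative update and randomized rounding familiar from online set cover (Alon et al., 2009). The offer step brings each node into use gradually, which is needed in Section 4.

**Lemma 2** *Suppose round $t$ is at node $(s,\ell,j)$, and let $f_s(k)=\big(\tfrac1{256}(\ln k)^{7/8}-L_s\big)^+$. Then*

1. $\Delta_t(j)\le(L_s-\ell)\pi^t_s$ *and* $|B_t|\le k_s$;
2. $c_t\ge\max\{\eta,\pi^t_s\}$, *and hence* $h_t\ge\eta^2$;
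3. $(\mu^t_j-\mu^t_i)^+\ge(h_t/\eta)\,f_s(\mathrm{rk}_t(i))$ *for every action $i$.*

**Proof**

At level 0 the gap of $j$ is $L_s\pi^t_s$ and its rank is at most $k_s$. Each move to the next level reduces the gap by more than $\pi^t_s$, and all members of $B_t$ have smaller rank than $j$. This proves the first claim.

If $s$ is the starting scale, then $\pi^t_s\le\eta$ and all higher scales have price above $\eta$. A scale entered later has price above $\eta$, and no higher scale is cheaper. This proves the second claim.

For the third, note that $k<k_{s'+1}$ implies $\frac1{256}(\ln k)^{7/8}\le L_{s'}$. So the right side vanishes if $\mathrm{rk}_t(i)<k_{s+1}$, which is always the case when $s=S$. Otherwise choose $s'\in\{s+1,\dots,S\}$ with $k_{s'}\le\mathrm{rk}_t(i)<k_{s'+1}$. Because the round is covered, $\Delta_t(i)\ge\Delta_t(j^t_{s'})\ge L_{s'}c_t$. The first two claims give $\Delta_t(j)\le L_sc_t$. Hence

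$$\mu^t_j-\mu^t_i\ge c_t(L_{s'}-L_s)\ge (h_t/\eta)\, f_s(\mathrm{rk}_t(i)).\qquad∎$$

In particular $B_t$ is empty at level $L_s-1$, so no round is sent past the last level. At scale $S$ we have $h_t=2$ and $x_t=1$. The pair $(s,\ell)$ increases lexicographically along the route, so each round is accepted by exactly one node.

The same ordering gives two independence properties.

**(I1)** The sequence of rounds that arrive at a node, with their sets $B_t$ and prices, is determined by the seeds of all copies and by the randomness of nodes with smaller $(s,\ell)$. This sequence determines the evolution of $y$, and it is independent of the node's thresholds.

**(I2)** The sequence of rounds *offered* to a node, meaning those that reach step 2, depends in addition on the node's thresholds. It is independent of the node's delay and coins.

### 3.3 Routing Bounds

Let $P_s$ be the sum of $\pi^t_s$ over the rounds that visit scale $s$, and let $P=\sum_sP_s$. Let $K_{s,\ell}$ be the number of nodes of scale $s$ and level $\ell$ that are ever visited, and let $K_s=\sum_\ell K_{s,\ell}$.

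**Lemma 3 (Few Nodes Are Used)** *For $s\ge1$,*

$$\mathbb E[K_{s,0}]\le nk_s^{-3/4},\qquad \mathbb E[K_{s,\ell+1}]\le2L_s\rho_{s,\ell}\,\mathbb E[P_s]. \tag{5}$$

*Moreover $\mathbb E[P]\le5W$ and $\sum_sL_s^2\,\mathbb E[K_s]\le3\eta W$.*

**Proof**

The first bound in (5) counts seeds.

Node $(s,\ell+1,i)$ is visited only if $i$ becomes open at some node of scale $s$ and level $\ell$. By (I1), given the arrivals at such a node, the expected number of actions that it ever opens is at most $L_s$ times the final value of $y(N)$. An update increases $y(N)$ by

$$\rho_{s,\ell}\,\pi^t_s\big(y(B_t)+|B_t|/k_s\big)\le2\rho_{s,\ell}\,\pi^t_s.$$

Each round visits at most one node with a given $(s,\ell)$, so the second bound in (5) follows.

Summing (5) over levels gives $\mathbb E[K_s]\le2L_s^2k_s^{-1/4}(n+\eta\mathbb E[P])$ for $s\ge1$. Since $K_0\le n$ and $L_s\le H_s$, (3) yields

$$\sum_sL_s^2\,\mathbb E[K_s]\le n+\tfrac14\big(n+\eta\mathbb E[P]\big). \tag{6}$$

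The first scale of a round has price at most $\eta$. Each later scale has price equal to the value of $c_t$ at the node that just declined the round. A node can decline only if its clock, after the increment, is below 2, and then $h_t=\eta c_t$. So the values $c_t$ of the rounds that one node declines sum to at most $2/\eta$. Therefore

$$P\le\eta T_b+\frac2\eta\sum_sK_s .$$

Taking expectations and using (6) gives $\mathbb E[P]\le2\eta\mathbb E[T_b]+5n/\eta\le5W$. Substituting this in (6) gives the last claim. ∎

For a node $\nu$, let $j(\nu)$ be its action and let $A_\nu$ be the set of rounds that it accepts.

**Lemma 4 (Regret on the Forecasts)**

$$\mathbb E\Big[\sum_\nu\max_i\sum_{t\in A_\nu}\big(\mu^t_i-\mu^t_{j(\nu)}\big)^+\Big]\le31\,W .$$

**Proof**

Nodes of scale 0 play an action of gap zero and contribute nothing. Fix $s\ge1$ and omit it from $L_s,H_s,k_s$. At node $(s,\ell,j)$, Lemma 2 gives

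$$(\mu^t_i-\mu^t_j)^+\le\pi^t_s+L\pi^t_s\,\mathbf 1\{i\in B_t\}. \tag{7}$$

Over all rounds accepted at scale $s$, the first term sums to at most $P_s$. Every accepted round is a miss or an update at its node, and we bound the second term separately in the two cases.

By (I1), given the arrivals at a node, each is a miss with probability at most $e^{-L}$. A round visits at most $L$ nodes of scale $s$. So misses contribute at most $L^2e^{-L}\mathbb E[P_s]\le\mathbb E[P_s]$ in expectation.

For updates, fix a node and an action $i$. Each update with $i\in B_t$ multiplies $y_i+1/k$ by $1+\rho_{s,\ell}\pi^t_s\le2$. This quantity starts at $1/k$. It never exceeds 4, because $y_i<1$ before each such update. Since $1+u\ge2^u$ on $[0,1]$,

$$\sum_{\text{updates with }i\in B_t}\pi^t_s\le\frac{\log_2(4k)}{\rho_{s,\ell}}\le\frac{2H}{\rho_{s,\ell}}$$

for all $i$ simultaneously. By (5), the expected contribution of updates is therefore at most

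$$\sum_{\ell=0}^{L-1}\frac{2LH\,\mathbb E[K_{s,\ell}]}{\rho_{s,\ell}}\le2LHk^{-1/4}\frac n\eta+\frac{4L^3H}{H^4}\,\mathbb E[P_s].$$

Adding the three contributions, summing over $s$, and using $L\le H$ and (3), we obtain at most $6\mathbb E[P]+n/\eta\le31W$. ∎

## 4 Forecast Errors

By Lemma 2, an action of large rank is forecast to be worse than the action of the current node. We now use this margin to absorb the effect of forecast errors.

### 4.1 A Potential

For $p\in Q$, with the convention that terms with $p_i=0$ vanish, let

$$F(p)=\sum_ip_i\big(\ln(e/p_i)\big)^{1/8},\qquad G(p)=\sum_ip_i\big(\ln(e/p_i)\big)^{7/8}.$$

Jensen's inequality gives $F\le G^{1/7}$. For $w\ge0$ and $Z\in\mathbb R^n$, define

$$\Psi_w(Z)=\max_{p\in Q}\{p\cdot Z+wF(p)\}\ \ge\ \max_iZ_i .$$

Regularizers with a fractional power of the logarithm appear, for a different purpose, in Negrea et al. (2021).

**Lemma 5** *Let $w>0$. The maximum defining $\Psi_w(Z)$ is attained at a unique $p$. If $\max_iz_i-\min_iz_i\le D$, then*

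$$\Psi_w(Z+z)\le\Psi_w(Z)+p\cdot z+4D^2G(p)/w .$$

**Proof**

Let $\lambda(u)=\ln(e/u)$ and $g(u)=u\lambda(u)^{1/8}$. On $(0,1]$,

$$-g''(u)=\frac1u\Big(\tfrac18\lambda(u)^{-7/8}+\tfrac7{64}\lambda(u)^{-15/8}\Big)\ge\frac1{8u\lambda(u)^{7/8}},$$

and $u\lambda(u)^{7/8}$ is increasing. Since $g$ is strictly concave and $g'(0+)=\infty$, the maximizer $p$ is unique and has full support. So $Z+w\nabla F(p)$ is a constant vector.

Take $p'\in Q$ and let $\epsilon=\sum_i(p_i-p'_i)^+$. Keeping only the coordinates that decrease and applying the Cauchy–Schwarz inequality,

$$F(p)+\nabla F(p)\cdot(p'-p)-F(p')\ge\sum_{i:\,p'_i<p_i}\frac{(p_i-p'_i)^2}{16\,p_i\lambda(p_i)^{7/8}}\ge\frac{\epsilon^2}{16\,G(p)} .$$

Hence

$$p'\cdot(Z+z)+wF(p')\le\Psi_w(Z)+p\cdot z+D\epsilon-\frac{w\epsilon^2}{16\,G(p)}.$$

Maximizing over $\epsilon$ finishes the proof. ∎

### 4.2 The Regret of One Node

Fix a node $(s,\ell,j)$ and write $L=L_s$ and $f=f_s$. Condition on the seeds, on the randomness of nodes with smaller $(s,\ell)$, and on this node's thresholds. By (I2), the offered rounds are now fixed, while the delay $U$ and the coins keep their original law.

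In this subsection only, number the offered rounds $1,\dots,m$, where $m\ge1$. Let $\tau_t=h_1+\dots+h_t$ and $x_0=0$, and let $X_t\in\{0,1\}$ indicate acceptance. Define

$$d^t_i=(\mu^t_j-\mu^t_i)^+,\qquad z^t_i=\xi^t_i-\xi^t_j-\tfrac12d^t_i,\qquad Z^t=\sum_{u\le t}x_uz^u .$$

Let $\zeta^t_i=z^t_i-\frac12d^t_i$. Then $\zeta^t_i=r^t_i-r^t_j-(\mu^t_i-\mu^t_j)^+\in[-2,1]$, and

$$\sum_tX_t(r^t_i-r^t_j)=\sum_tX_t(\mu^t_i-\mu^t_j)^++Z^m_i+V_i, \tag{8}$$

where

$$V_i=\sum_t(X_t-x_t)\zeta^t_i-\tfrac12\sum_tx_td^t_i .$$

The first term on the right of (8) was treated in Lemma 4. For the second, put $w_t=10^5Lx_t/\eta$ and let $p^t$ be the maximizer in $\Psi_{w_t}(Z^{t-1})$. If $x_t=0$, take $p^t=e_j$. Neither $x_t$ nor $p^t$ depends on $r^t$.

**Lemma 6 (Potential Bound)** *For every value of $U$,*

$$\max_iZ^m_i\le\frac{CL^2}\eta+\frac\eta4\sum_tx_t+\sum_tx_t(p^t-e_j)\cdot\xi^t .$$

**Proof**

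We bound the increments of $\Psi_{w_t}(Z^t)$, which starts at 0 and stays there while $x_t=0$. Take a round with $x_t>0$, and write

$$p=p^t,\qquad \delta_t=x_t-x_{t-1}\ge0,\qquad Y=\sum_ip_i\,f(\mathrm{rk}_t(i)).$$

For any $k\ge1$, the inequality $\ln u\le u/e$ gives $\ln(e/p_i)\le1+2\ln k+1/(ep_ik^2)$. The function $u^{7/8}$ is subadditive, and it is 1-Lipschitz on $[1,\infty)$. Taking $k=\mathrm{rk}_t(i)$ and using $\sum_kk^{-2}<e$, we get

$$G(p)\le2+2\sum_ip_i(\ln\mathrm{rk}_t(i))^{7/8}\le514\,(Y+L). \tag{9}$$

By the definition of $p$,

$$\Psi_{w_t}(Z^{t-1})\le\Psi_{w_{t-1}}(Z^{t-1})+(w_t-w_{t-1})F(p).$$

The coordinates of $x_tz^t$ differ by at most $3x_t$, and (9) gives $36x_t^2G(p)/w_t\le\frac14\eta x_t(Y+1)$. So Lemma 5, together with $F\le G^{1/7}$, yields

$$\begin{aligned}\Psi_{w_t}(Z^t)-\Psi_{w_{t-1}}(Z^{t-1})\le{}&x_t(p-e_j)\cdot\xi^t-\tfrac12x_t\,p\cdot d^t\\&+\tfrac14\eta x_t(Y+1)+\frac{CL\delta_t}{\eta}(Y+L)^{1/7}.\end{aligned} \tag{10}$$

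By Lemma 2, $p\cdot d^t\ge h_tY/\eta$ and $h_t\ge\eta^2$. Also $h_t\ge x_t^2-x_{t-1}^2\ge x_t\delta_t$. Thus

$$\tfrac12x_t\,p\cdot d^t\ge\tfrac14\eta x_tY+\frac{\delta_t}{4\eta}x_t^2Y .$$

The right side of (10) is therefore at most

$$x_t(p-e_j)\cdot\xi^t+\frac{\eta x_t}4+\frac{\delta_t}\eta\Big(CL^{8/7}+CLY^{1/7}-\tfrac14x_t^2Y\Big).$$

For positive $\alpha,\gamma$ we have $\alpha Y^{1/7}-\gamma Y\le\alpha^{7/6}\gamma^{-1/6}$, so the last bracket is at most $CL^2x_t^{-1/3}$. Now sum over the rounds with $x_t>0$ and use

$$\sum_t\delta_tx_t^{-1/3}\le\int_0^1x^{-1/3}\,dx=\tfrac32.\qquad∎$$

The term $V_i$ is the noise from the coins, less the unused half of the margin. It can be large if the offered rounds end just after the clock passes $U$. The random delay makes this unlikely.

**Lemma 7 (Sampling Bound)** $\ \mathbb E[\max_iV_i]\le CL/\eta$.

**Proof**

Condition on $U$ and let $\theta=\min\{1,(\tau_m-U)^+\}$. If $\theta=0$, then $V=0$. Assume $\theta>0$.

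Give round $t$ the weight $x_th_t$. The total weight is an upper Riemann sum of a nondecreasing function, so it is at least $\int_0^\theta\sqrt u\,du=\frac23\theta^{3/2}$. Let the integer $\bar k_i$ be a median of $\mathrm{rk}_t(i)$ under these weights. At least half of the weight has $\mathrm{rk}_t(i)\ge\bar k_i$, so Lemma 2 gives

$$\tfrac12\sum_tx_td^t_i\ge\frac{\theta^{3/2}f(\bar k_i)}{6\eta}. \tag{11}$$

In each round at most $k$ actions have rank at most $k$. So at most $2k$ actions have $\bar k_i\le k$. The $a$th smallest median is thus at least $a/2$, and $\sum_i\bar k_i^{-2}<7$.

Only rounds with $0<x_t<1$ have $X_t\ne x_t$. Their clock values lie in $(U,U+\theta]$ and are at least $\eta^2$ apart. Discard the first such round, which changes $V_i$ by at most 2. At most $\sigma^2=\theta/\eta^2$ such rounds remain. Let $\Sigma_i$ be the sum of $(X_t-x_t)\zeta^t_i$ over them.

Hoeffding's inequality gives $\Pr(\Sigma_i>u)\le e^{-u^2/(2\sigma^2)}$. The medians do not depend on the coins, so

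$$\mathbb E\Big[\max_i\Big(\Sigma_i-2\sigma\sqrt{\ln\bar k_i}\Big)^+\,\Big|\,U\Big]\le\sum_i\bar k_i^{-2}\int_0^\infty e^{-u^2/(2\sigma^2)}du\le9\sigma .$$

Combining this with (11),

$$\mathbb E\big[\max_iV_i\mid U\big]\le2+\frac9\eta+\frac1\eta\sup_{u\ge0}\Big\{2\sqrt{\theta u}-\frac{\theta^{3/2}}6\Big(\frac{u^{7/8}}{256}-L\Big)\Big\}\le\frac{CL}{\eta}\,\theta^{-5/6}.$$

The last step uses $\eta\le1$ and $\alpha u^{1/2}-\gamma u^{7/8}\le\alpha^{7/3}\gamma^{-4/3}$. Finally, $\tau_m$ does not depend on $U$, so

$$\mathbb E\big[\theta^{-5/6}\,\mathbf 1\{\theta>0\}\big]\le1+\int_0^1u^{-5/6}du=7.\qquad∎$$

### 4.3 The Regret of the Router

Return to the original numbering of rounds. Define the *test vector* $v^t$ as the sum of $x_t(p^t-e_{j(\nu)})$ over the nodes $\nu$ that are offered round $t$, each node using its own $x_t$ and $p^t$. Put $v^t=0$ for an uncovered round.

The vector $v^t$ is a function of $\mu^1,\dots,\mu^t$, of $r^1,\dots,r^{t-1}$, and of the router's randomness. A round is offered at most once per scale, so $\|v^t\|_2\le\Lambda$, where $\Lambda=2(S+1)$.

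**Proposition 8 (Router Bound)** *For all fixed sequences $\{\mu^t\}$ and $\{r^t\}$,*

$$\mathbb E\big[R^T_{swap}\big]\le C\sqrt{nT}+\sum_{t=1}^T\mathbb E[v^t]\cdot(r^t-\mu^t).$$

**Proof**

Each node plays a single action. Allowing a separate replacement action for each node can only increase (2). So $R^T_{swap}$ is at most the number of uncovered rounds plus

$$\sum_\nu\max_i\sum_{t\in A_\nu}\big(r^t_i-r^t_{j(\nu)}\big),$$

where the sum is over the nodes of all copies.

Apply (8) and Lemmas 4, 6 and 7 to copy $b$. Nodes that are never offered a round contribute zero. The expected sum of $x_t$ over all offers equals the expected number of acceptances, which is $\mathbb E[T_b]$. Apart from its share of $\sum_t\mathbb E[v^t]\cdot\xi^t$, the copy therefore contributes at most

$$31W+\frac C\eta\sum_sL_s^2\,\mathbb E[K_s]+\frac\eta4\,\mathbb E[T_b]\le CW,$$

by Lemma 3. By (4), $W\le3\cdot2^{-b/2}\sqrt{nT}$, which is summable over $b$. The expected number of uncovered rounds is at most $2n\le2\sqrt{nT}$. ∎

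## 5 No Regret

### 5.1 Choosing the Forecasts

It remains to make the last term of Proposition 8 small. This plays the role that the fixed point condition plays in regret matching. We use forecast hedging (Foster and Hart, 2021), in the form of an expected variational inequality (Zhang et al., 2025; Farina and Perdomo, 2026), and solve it by online gradient descent (Zinkevich, 2003). The forecasts must be independent of the router that actually plays, so the forecaster consults only simulated routers.

**Definition 9 (Forecaster)** *Let $J=\Lambda^2T$ and $\gamma=\sqrt{n/J}/\Lambda$. In round $t$, set $u^1=0\in[0,1]^n$. For $i=1,\dots,J$:*

1. *Run a router with fresh randomness on the history $\mu^1,r^1,\dots,\mu^{t-1},r^{t-1}$, followed by the forecast $u^i$. Let $\hat v^i$ be its test vector in round $t$.*
2. *Let $u^{i+1}$ be the Euclidean projection of $u^i+\gamma\hat v^i$ onto $[0,1]^n$.*

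*Output $\mu^t=u^I$, where $I$ is uniform on $\{1,\dots,J\}$.*

### 5.2 The Main Bound

**Theorem 10 (Observed Swap Regret)** *There is an absolute constant $C$ and a randomized algorithm such that, for all $n$ and $T$ and every fixed sequence $r^1,\dots,r^T\in[0,1]^n$,*

$$\mathbb E\big[R^T_{swap}\big]\le C\sqrt{nT}.$$

*The algorithm need not know $T$.*

**Proof**

Suppose first that $T$ is known. If $T<n$, any play has regret at most $T\le\sqrt{nT}$. Otherwise, feed the forecasts of Definition 9 to an independent router and play its actions.

Given the history of forecasts and rewards before round $t$, let $\bar v^t(u)$ be the mean of $v^t$ over a router's randomness when the forecast in round $t$ is $u$. The rewards are fixed and the forecaster never consults the playing router. So the whole sequence of forecasts is independent of that router. Conditioning on the forecasts and applying Proposition 8 gives

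$$\mathbb E\big[R^T_{swap}\big]\le C\sqrt{nT}+\sum_t\mathbb E\big[\bar v^t(\mu^t)\cdot(r^t-\mu^t)\big]. \tag{12}$$

Projection does not increase the distance to $r^t$, so within round $t$,

$$\|u^{i+1}-r^t\|_2^2\le\|u^i-r^t\|_2^2-2\gamma\,\hat v^i\cdot(r^t-u^i)+\gamma^2\Lambda^2 .$$

Summing over $i$ gives

$$\frac1J\sum_{i=1}^J\hat v^i\cdot(r^t-u^i)\le\frac n{2\gamma J}+\frac{\gamma\Lambda^2}2=\sqrt{n/T}.$$

Given everything before the $i$th simulation, $\hat v^i$ has mean $\bar v^t(u^i)$. Hence each term of the sum in (12) is at most $\sqrt{n/T}$, and the bound follows.

If $T$ is unknown, restart on epochs of lengths $1,2,4,\dots$. Swap regret is subadditive over epochs. The bound applies to an unfinished epoch because it can be padded with zero reward vectors. The resulting geometric series is $O(\sqrt{nT})$. ∎

### 5.3 Implementation

In each round the forecaster runs $J=4(S+1)^2T$ simulations of at most $T$ rounds each. A router has $O(n\log n\log T)$ nodes, each storing $O(n)$ numbers.

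The only step without a closed form is the computation of $p^t$. It maximizes a separable concave function on $Q$ and can be approximated by bisection on the Lagrange multiplier. These vectors are needed only for the simulated test vectors $\hat v^i$. An $\ell_1$ error of $1/(\Lambda T)$ in each of them adds at most 1 to the final bound.

The algorithm therefore runs in time polynomial in $n$ and $T$, counting arithmetic operations, elementary functions and random draws at unit cost. We have not tried to optimize the constants, which are large.

## 6 A Lower Bound

We now check that the order in Theorem 10 cannot be improved. Like the constructions of Dagan et al. (2024) and Peng and Rubinstein (2024), ours visits the leaves of a tree in order. We generate the rewards by gradually revealing a hidden transformation, in the manner of Aumann and Maschler (1995). The notation of Sections 3 to 5 is not used here.

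**Proposition 11** *There is an absolute constant $c>0$ such that, if $T\ge n\log_2^2n$, every randomized algorithm has $\mathbb E[R^T_{swap}]\ge c\sqrt{nT}$ on some fixed reward sequence.*

**Proof**

If $n<28$, take independent fair $\{0,1\}$ rewards. The better of actions 1 and 2 then beats the agent by $\Omega(\sqrt T)$ in expectation. So assume $n\ge28$.

Let $q^t$ be the law of $a^t$ when the algorithm is run on $r^1,\dots,r^{t-1}$. It is a deterministic function of those rewards. For every fixed reward sequence and every stochastic matrix $\phi$,

$$\mathbb E\big[R^T_{swap}\big]\ge\sum_tr^t\cdot(q^t\phi-q^t). \tag{13}$$

We construct a random matrix and a random reward sequence, independent of the algorithm's randomness, for which the right side has large mean.

*The matrix.* Take a complete binary tree of height $D=\lfloor\log_2(n/14)\rfloor$. An internal vertex at height $h$ is an action, and it has $(h+1)^2$ further actions as *helpers*. A leaf is a pair of actions. This uses at most

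$$2^D\Big(2+\sum_{h\ge1}2^{-h}\big(1+(h+1)^2\big)\Big)=14\cdot2^D\le n$$

actions. Let $\delta=1/(2D)$, $m=\lceil T/2^D\rceil$ and $k=\lceil\sqrt{2m}\,\rceil$. Define $\phi$ as follows, making all random choices independently.

- Each internal vertex maps to a uniformly chosen *secret* helper. That helper maps to the right child, and the other helpers map to the left child. A leaf is entered at its first action.
- Each leaf has a symmetric random walk that starts at 0, makes $m$ steps of size $1/k$, and is absorbed at $\pm1$. If the walk ends at $x$, both actions of the leaf put mass $\delta$ on the root and masses $(1-\delta)(1\pm x)/2$ on the two actions of the leaf.
- Unused actions map to the root.

*The rewards.* Make the leaves *current* from left to right, for $m$ rounds each, stopping after round $T$. Reveal the secret of a vertex just before the first leaf of its right subtree becomes current. In round $t$, reveal one step of the current leaf's walk.

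Let $\phi^{t-}$ and $\phi^t$ be the conditional means of $\phi$ just before and just after that step. Let $r^t$ be the indicator of the positive coordinates of $q^t\phi^t-q^t$. Then $q^t$ is known before the step and $r^t$ is known after it, so

$$\mathbb E\big[r^t\cdot(q^t\phi-q^t)\big]=\tfrac12\,\mathbb E\|q^t\phi^t-q^t\|_1 .$$

*One round.* Condition on everything revealed before the step, and suppose the current walk is not yet absorbed. This has probability at least $\frac12$, since the second moment of the walk is at most $m/k^2\le\frac12$. Let $\gamma$ be the conditional mean of $\frac12\|q^t\phi^t-q^t\|_1$. Let $\alpha$ be the mass of $q^t$ on the current leaf, and let $u=q^t\phi^{t-}-q^t$.

The vector $q^t\phi^t-q^t$ equals $u\pm u'$ with a fair sign, where $\|u'\|_1=(1-\delta)\alpha/k$. The triangle inequality gives

$$\|u\|_1\le2\gamma,\qquad\alpha\le4k\gamma. \tag{14}$$

Consider the Markov chain $\phi^{t-}$, and let $\psi_i$ be the expected time to reach the current leaf from action $i$. Where the path from the root to that leaf turns right, the secret has been revealed and the chain follows the path surely. Where it turns left at height $h$, the secret is unrevealed and the chain follows with probability $1-(h+1)^{-2}$. The product of these probabilities is at least $\frac12$.

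A descent takes $2D$ steps, and a wrong leaf returns to the root in $2D$ expected steps. Hence $\psi_{\rm root}\le6D$, and $0\le\psi_i\le10D$ for all $i$.

The one-step drift of $\psi$ is $-1$ off the current leaf and $\delta\psi_{\rm root}\le3$ on it. So $u\cdot\psi\le-1+4\alpha$. The coordinates of $u$ sum to zero, so $|u\cdot\psi|\le5D\|u\|_1$. With (14) this gives

$$1\le(16k+10D)\,\gamma .$$

The mean of the right side of (13) is therefore at least $T/(32k+20D)$. When $T\ge n\log_2^2n$, both $k$ and $D$ are $O(\sqrt{T/n})$. Some realization of the rewards gives the claim. ∎

## 7 Conclusion

On fixed reward sequences, the minimax expectation of observed swap regret is $\Theta(\sqrt{nT})$ for all $T\ge n\log_2^2n$, and this order is attained in polynomial time. This improves the regret matching bound for swap regret by a factor of order $\sqrt{\log n}$. By Ito's lower bound, the improvement cannot extend to adversaries that see the agent's actions.

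Our guarantee holds in expectation. We do not know whether the same order can be achieved with probability $1-1/n$, or at a cost per round comparable to that of regret matching.

## Bibliography

Noga Alon, Baruch Awerbuch, Yossi Azar, Niv Buchbinder and Joseph Naor (2009). The Online Set Cover Problem. *SIAM Journal on Computing*, 39, 361-370.

Ioannis Anagnostides, Gabriele Farina, Maxwell Fishelson, Haipeng Luo and Jon Schneider (2026). Swap Regret Minimization Through Response-Based Approachability. arXiv:2602.06264.

Robert Aumann and Michael Maschler (1995). *Repeated Games with Incomplete Information*. MIT Press.

Avrim Blum and Yishay Mansour (2007). From External to Internal Regret. *Journal of Machine Learning Research*, 8, 1307-1324.

Nicolò Cesa-Bianchi and Gábor Lugosi (2003). Potential-Based Algorithms in On-Line Prediction and Game Theory. *Machine Learning*, 51, 239-261.

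Yuval Dagan, Constantinos Daskalakis, Maxwell Fishelson and Noah Golowich (2024). From External to Swap Regret 2.0: An Efficient Reduction for Large Action Spaces. In *Proceedings of STOC*. arXiv:2310.19786.

Gabriele Farina and Juan Carlos Perdomo (2026). An Efficient Black-Box Reduction from Online Learning to Multicalibration, and a New Route to Φ-Regret Minimization. arXiv:2604.19592.

Dean Foster and Sergiu Hart (2021). Forecast Hedging and Calibration. *Journal of Political Economy*, 129, 3447-3490.

Dean Foster and Rakesh Vohra (1997). Calibrated Learning and Correlated Equilibrium. *Games and Economic Behavior*, 21, 40-55.

Shinji Ito (2020). A Tight Lower Bound and Efficient Reduction for Swap Regret. In *Advances in Neural Information Processing Systems 33*.

Casey Marks, Amy Greenwald and David Gondek (2004). Varieties of Regret in Online Prediction. Technical Report CS-04-09, Brown University.

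Jeffrey Negrea, Blair Bilodeau, Nicolò Campolongo, Francesco Orabona and Daniel Roy (2021). Minimax Optimal Quantile and Semi-Adversarial Regret via Root-Logarithmic Regularizers. In *Advances in Neural Information Processing Systems 34*.

Binghui Peng and Aviad Rubinstein (2024). Fast Swap Regret Minimization and Applications to Approximate Correlated Equilibria. In *Proceedings of STOC*. arXiv:2310.19647.

Brian Hu Zhang, Ioannis Anagnostides, Emanuel Tewolde, Ratip Emin Berker, Gabriele Farina, Vincent Conitzer and Tuomas Sandholm (2025). Expected Variational Inequalities. In *Proceedings of ICML*.

Martin Zinkevich (2003). Online Convex Programming and Generalized Infinitesimal Gradient Ascent. In *Proceedings of ICML*.
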